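# A Triangle Inequality for Accuracy and Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant representation learning seeks features that are informative about a target $Y$ and uninformative about an attribute $A$. Learned features are rarely exactly invariant, and we ask how much of their accuracy can be due to the leak. We show that any representation $Z$ can be converted, using $A$ but no labels, into a representation $W$ that is exactly independent of $A$ and satisfies

$$\sqrt{I(Y;W)}\ \ge\ \sqrt{I(Y;Z)}-\sqrt{I(A;Z)}$$

for every target $Y$ at once. The inequality is sharp and does not depend on alphabet sizes. We also find the best possible guarantee in terms of the difference $I(Y;Z)-I(A;Z)$. As an application, one can release an optimal invariant representation first, only add to it afterwards, and retain half of the optimal accuracy at every leakage budget in noiseless classification. In regression with a scalar attribute, the corresponding fraction is one third for every distribution. Both constants are optimal, and with two attributes no constant exists in regression.

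## 1 Introduction

Zhao et al. (2022) describe a representation by a point in an *information plane*, whose coordinates measure what it reveals about a target $Y$ and about an attribute $A$. One extremal point of the feasible region is $E_Y^*$, the best accuracy under exact invariance. For binary noiseless classification they compute this point and obtain an inner bound on the region. For regression they obtain an outer bound, which is exact for Gaussian data.

Their regression bound (Theorem 5.3 there) is a perfect square. For jointly Gaussian $Y$ and $A$ of unit variance that are determined by the input, it implies

$$\sqrt{\operatorname{Var}\mathbb E[Y\mid Z]}\ \le\ \sqrt{E_Y^*}+\sqrt{\operatorname{Var}\mathbb E[A\mid Z]}. \tag{1}$$

In that case the single number $E_Y^*$ limits what any amount of leakage can buy. This suggests a question: *does the exactly invariant point control the rest of the frontier in general?*

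Inequality (1) comes from the geometry of $L^2$, which mutual information does not share. We prove that it nevertheless holds for mutual information, with the same constants, whenever the encoder can observe $A$. We also give a substitute for (1) that holds for non-Gaussian regression.

### 1.1 Our Contributions

- We prove the triangle inequality in the abstract (Theorem 4.1). One explicit conversion of $Z$ into $W$ works for all targets, and the inequality is sharp already for binary $Y$ and ternary $A$.
- We determine the optimal lower bound on $E_Y^*$ in terms of $I(Y;Z)-I(A;Z)$ (Theorem 4.2). In the noiseless case, this gives the optimal lower bound on $E_Y^*$ in terms of $H(Y\mid A)$.
- We determine the worst-case cost of releasing an optimal invariant representation first and refining it later. It is a factor of exactly $2$ in noiseless classification (Theorem 4.3) and exactly $3$ in regression with a scalar attribute (Theorem 5.1).

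### 1.2 Related Work

Our conversion is the Poisson functional representation of Li and El Gamal (2018), which is closely related to the Gumbel processes of Maddison et al. (2014). The construction is theirs, and our contribution is the guarantee.

The strong functional representation lemma gives, for discrete $Z$, a variable $W\perp A$ with small $H(Z\mid W)$. In the version of Li (2025), $H(Z\mid W)\le L+\log_2(L+3.4)+1$ bits, where $L=I(A;Z)$. See Flamich et al. (2026) for recent developments. Through $I(Y;W)\ge I(Y;Z)-H(Z\mid W)$, such results bound the loss by a function of $L$ alone. This is effective when $I(Y;Z)$ is large, but the stated bound is vacuous for every binary target. Moreover, Example 4.1 shows that *any* bound depending only on $L$ must allow a loss of order $\sqrt L$ for small $L$. Our bounds are nontrivial whenever $I(Y;Z)>L$. Maximal coupling also restores independence, with an information loss bound that depends on alphabet size (e.g., Ercan, 2026).

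In the noiseless setting, the frontier is the privacy–utility tradeoff with direct access to the private data (Rassouli and Gündüz, 2021; Shkel et al., 2021). Zamani et al. (2022) bound it by $H(Y\mid A)+c$ at leakage $c$. They also give the lower bounds $H(Y)-H(A)$ and $H(Y\mid A)-\log_2(I(A;Y)+1)-4$ bits on $E_Y^*$. This upper bound can exceed the frontier by an arbitrary factor, and both lower bounds can be negative when $E_Y^*>0$. We know of no earlier multiplicative comparison that is free of alphabet sizes.

Nested releases have been studied in source coding (Equitz and Cover, 1991) and differential privacy (Koufogiannis et al., 2016). Gitiaux and Rangwala (2022) learn nested fair representations. Our concern is their worst-case ratio to the unrestricted frontier. The two-point decomposition that we use in regression is classical, and it appears in information design as pairwise pooling (Kolotilin et al., 2022).

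## 2 Preliminaries

Let $X$ be the input, $Y$ the target and $A$ the attribute. All variables take values in standard Borel spaces. A *representation* is a variable generated from $X$ and independent randomness. Logarithms are natural, $\gamma$ is Euler's constant, and $x_+=\max(x,0)$.

Following Zhao et al. (2022), we measure the accuracy $U$ and leakage $L$ of a representation as follows.

1. (Classification) $Y$ takes finitely many values, $U(Z)=I(Y;Z)$ and $L(Z)=I(A;Z)$.
2. (Regression) $Y$ and $A$ are square-integrable, $U(Z)=\operatorname{Var}\mathbb E[Y\mid Z]$ and $L(Z)=\operatorname{Var}\mathbb E[A\mid Z]$. The variance of a vector means the sum of the variances of its coordinates.

These quantities are the reductions in optimal cross-entropy and squared error obtained by observing $Z$. We call $Z$ *invariant* if $L(Z)=0$.

### 2.1 Motivating Examples

**Example 2.1 (Repairing an encoder).** A trained encoder leaks some information about a protected attribute. Its owner wants to remove the leak entirely, without knowing which tasks the features will serve.

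**Example 2.2 (Relaxing a policy).** A data holder publishes the best invariant features and is later permitted some leakage. Published features cannot be withdrawn, so the leakage of all releases must be counted together.

## 3 The Frontier and Its Invariant Endpoint

The frontier of the feasible region and its invariant endpoint are

$$F(c)=\sup\{U(Z):L(Z)\le c\},\qquad E_Y^*=F(0).$$

The representations that are optimal for different budgets $c$ need not be compatible. The next definition describes the situation of Example 2.2.

**Definition 3.1.** A *release schedule* is a family $(Z_c)_{c\ge0}$ of representations, generated jointly from $X$, such that

- $Z_c$ is a function of $Z_{c'}$ whenever $c<c'$;
- $L(Z_c)\le c$ for all $c$;
- $U(Z_0)=E_Y^*$.

It is *$\theta$-competitive* if $U(Z_c)\ge\theta F(c)$ for all $c\ge0$.

## 4 Classification

We assume that the encoder can observe the attribute. The target may be noisy.

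**Assumption 4.1.** $A$ is a function of $X$.

### 4.1 Rounding to Exact Invariance

Let $Z$ be a representation with $I(A;Z)<\infty$, and let $r(a,\cdot)$ be the density of $P_{Z\mid A=a}$ with respect to $P_Z$. Let $T_1<T_2<\cdots$ be the arrival times of a rate-one Poisson process, and attach independent marks $\tilde Z_i\sim P_Z$. Take the list $\Pi=(T_i,\tilde Z_i)_{i\ge1}$ independent of $A$, and set

$$K=\arg\min_i\ T_i/r(A,\tilde Z_i).$$

Then $(A,\tilde Z_K)$ has the law of $(A,Z)$, as recalled in Appendix A.1.

**Definition 4.1.** The *Poisson rounding* of $Z$ is the variable $W$ generated as follows. On observing $(A,Z)=(a,z)$, draw $W$ from the conditional law of $\Pi$ given $(A,\tilde Z_K)=(a,z)$.

Thus $W$ is a ranked list of candidate features that contains the true feature. The list is independent of $A$, and it is a representation by Assumption 4.1. Its construction uses only the joint law of $(A,Z)$.

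**Theorem 4.1.** *The Poisson rounding $W$ of $Z$ is independent of $A$, and for every target $Y$,*

$$\sqrt{I(Y;Z)}\ \le\ \sqrt{I(Y;W)}+\sqrt{I(A;Z)}. \tag{2}$$

Two extreme cases are easy to check. If $Z$ is already invariant, nothing is lost. If $Y=A$, then $I(Y;W)=0$ and (2) is an equality. The theorem extends to arbitrary targets by taking suprema over finite quantizations of $Y$.

The proof builds a predictor of $Y$ from the list. It scores a label by the strongest evidence that any candidate provides, discounted by a power of $T_1/T_i$. The expected logarithmic discount of the true candidate is proportional to $I(A;Z)$. A moment inequality (Lemma A.2) shows that, for suitable exponents, normalizing the scores costs nothing on average.

**Remark 4.1.** If $Z$ takes finitely many values, it suffices to release the vector

$$W_z=P(Z=z\mid A)\,\xi+\xi_z\mathbf 1\{z\ne Z\},$$

where $\xi$ and the $\xi_z$ are independent standard exponentials. Here $W_z/P_Z(z)$ is the first arrival time with mark $z$, and the formula follows from memorylessness. Our predictors depend only on these first arrivals.

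When accuracy and leakage are both large and close to each other, the same $W$ satisfies a stronger bound. Define

$$\Lambda(d)=\sup_{0\le\beta<1}\big\{\beta(d+\gamma)-\log\Gamma(1-\beta)\big\}.$$

This function is continuous and nondecreasing. Expanding $\log\Gamma$ gives $\Lambda(d)\sim3d^2/\pi^2$ as $d\downarrow0$, and $\Lambda(d)=d-\log d-(1-\gamma)+o(1)$ as $d\to\infty$.

**Theorem 4.2.** *For every target $Y$, the Poisson rounding satisfies*

$$I(Y;W)\ \ge\ \Lambda\big(I(Y;Z)-I(A;Z)\big).$$

If $Y$ is a function of $X$, we may take $Z=Y$ in both theorems. This gives

$$E_Y^*\ \ge\ \max\Big\{\big(\sqrt{H(Y)}-\sqrt{I(A;Y)}\big)^2,\ \Lambda\big(H(Y\mid A)\big)\Big\}.$$

### 4.2 Are the Bounds Tight?

Both bounds are tight, even against invariant representations designed for one known target.

**Example 4.1.** Let $Y$ be uniform on $\{-1,1\}$ and let $0<\varepsilon<1$. Independently of $Y$, set $A=0$ with probability $\varepsilon$, and set $A=Y$ otherwise. Take $X=(A,Y)$ and write

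$$\kappa(m)=\tfrac12\big[(1+m)\log(1+m)+(1-m)\log(1-m)\big].$$

Any representation $W$ has $I(Y;W)=\mathbb E\,\kappa(\mathbb E[Y\mid W])$. If $W\perp A$, then

$$|\mathbb E[Y\mid W]|=|\mathbb E[Y\mathbf 1\{A=0\}\mid W]|\le\varepsilon, \tag{3}$$

so $E_Y^*\le\kappa(\varepsilon)$.

Now let $Z=Y$ when $A=0$, and otherwise let $Z$ be a random sign with mean $\delta A$. Then

$$I(A;Z)=(1-\varepsilon)\kappa(\delta),\qquad I(Y;Z)=\kappa\big(\varepsilon+(1-\varepsilon)\delta\big).$$

The choice $\delta=0$ shows that $E_Y^*=\kappa(\varepsilon)$. Fix $\rho\ge0$, put $\delta=\rho\varepsilon$, and let $\varepsilon\to0$. Since $\kappa(m)\sim m^2/2$,

$$I(A;Z)/E_Y^*\to\rho^2,\qquad I(Y;Z)/E_Y^*\to(1+\rho)^2. \tag{4}$$

Hence (2) is asymptotically an equality at every ratio of leakage to accuracy in $[0,1)$.

**Proposition 4.1.** *For every $d>0$, there is a sequence of distributions with $X=(A,Y)$ along which $H(Y\mid A)\to d$ and $E_Y^*\to\Lambda(d)$.*

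Assumption 4.1 cannot be dropped. Suppose $X=Y$ is a fair bit and $A$ is an unobserved copy of it, flipped with probability $1/4$. Then $E_Y^*=0$, although $Z=Y$ has more accuracy than leakage.

### 4.3 Application: An Outer Bound and an Exact Penalty

**Corollary 4.1.** *For every $c\ge0$,*

$$F(c)\le\big(\sqrt{E_Y^*}+\sqrt c\big)^2.$$

*Moreover, for every $\lambda\ge1$,*

$$\sup_Z\Big\{\sqrt{I(Y;Z)}-\lambda\sqrt{I(A;Z)}\Big\}=\sqrt{E_Y^*}.$$

*If $\lambda>1$, every maximizer is exactly invariant.*

In the binary noiseless case, Theorem 4.1 of Zhao et al. (2022) gives $E_Y^*=H(Y)-\Delta_{Y\mid A}H(A)$, where $\Delta_{Y\mid A}=|P(Y=1\mid A=0)-P(Y=1\mid A=1)|$. The corollary then gives an explicit outer bound to accompany their inner bound.

The square roots in the penalty matter. In Example 4.1 with $\varepsilon$ fixed, accuracy grows linearly in $\delta$ and leakage grows quadratically. No finite $\lambda$ therefore enforces invariance in the usual objective $I(Y;Z)-\lambda I(A;Z)$.

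### 4.4 Application: Releasing the Invariant Representation First

**Theorem 4.3.** *If $Y$ and $A$ are finite-valued functions of $X$, there is a $1/2$-competitive release schedule. No larger constant holds for all such distributions, even with binary $Y$ and ternary $A$.*

The schedule reveals $Y$ with increasing probability, in the spirit of the randomized responses of Zamani et al. (2022). Corollary 4.1 shows that no representation can do more than twice as well.

## 5 Regression

Let $A$ be scalar, and let $Y$ take values in $\mathbb R^k$. Replacing $Y$ and $A$ by $\mathbb E[Y\mid X]-\mathbb EY$ and $\mathbb E[A\mid X]-\mathbb EA$ changes neither $U$ nor $L$. We therefore assume, without loss of generality, that both are centered functions of $X$.

### 5.1 Rounding to Exact Invariance

For non-Gaussian data, a small leak can be valuable on inputs where $\|Y\|$ is much larger than $|A|$. The following version of (1) accounts for those inputs.

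**Lemma 5.1.** *For every representation $Z$ and every $t\ge0$,*

$$\sqrt{U(Z)}\ \le\ t\sqrt{L(Z)}+\sqrt{E_Y^*+\mathbb E\big(\|Y\|-t|A|\big)_+^2}.$$

The rounding used here erases $Z$ on just enough inputs to restore a zero conditional mean of $A$.

### 5.2 Application: Releasing the Invariant Representation First

**Theorem 5.1.** *Every regression problem with a scalar attribute has a $1/3$-competitive release schedule. No larger constant holds for all distributions, even with scalar $Y$ and four possible inputs.*

The schedule starts from an optimal invariant representation given which $Y$ is an affine function of $A$. It then reveals $A$, beginning where this function is steepest. The restriction to a scalar attribute is necessary.

**Proposition 5.1.** *For every $\theta>0$, there is a regression problem with scalar $Y$, $A\in\mathbb R^2$ and four possible inputs that has no $\theta$-competitive release schedule.*

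## 6 Conclusion

When the encoder observes the attribute, the exactly invariant point of the information plane controls the classification frontier through a sharp triangle inequality. A single conversion, which needs no labels, realizes this inequality for all tasks. Starting from optimal invariance and refining later costs at most a factor of two in noiseless classification and three in regression with a scalar attribute.

These are population results, and Poisson rounding requires the conditional law of $Z$ given $A$. Its behavior with an estimated law remains to be studied. We also leave open the best competitive ratios for schedules whose first release need not be optimal.

## Appendix A. Proofs for Classification (Section 4)

### A.1 Standard Facts

We use the Donsker–Varadhan inequality in the following form. If $G\ge0$, $\int G\,d(P_Y\otimes P_W)\le1$, and $\log G(Y,W)$ is bounded below by an integrable variable, then

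$$I(Y;W)\ge\mathbb E\log G(Y,W). \tag{5}$$

We also use $\mathbb E\log\xi=-\gamma$ for a standard exponential $\xi$.

**Lemma A.1** (Li and El Gamal, 2018). *Given $A=a$, the mark $\tilde Z_K$ has law $P_{Z\mid A=a}$, and $T_K/r(a,\tilde Z_K)$ is a standard exponential.*

*Proof.* By the mapping theorem, the points $(T_i/r(a,\tilde Z_i),\tilde Z_i)$ with $r(a,\tilde Z_i)>0$ form a Poisson process of intensity $dt\otimes P_{Z\mid A=a}$. The index $K$ selects its first point. ∎

It follows that $(A,Z,W)$ has the law of $(A,\tilde Z_K,\Pi)$. In particular $W\perp A$, and we may write $W=(T_i,\tilde Z_i)_i$ with $Z=\tilde Z_K$. Since $\mathbb E\log r(A,Z)=I(A;Z)$,

$$\mathbb E\log T_K=I(A;Z)-\gamma,\qquad \mathbb E\log T_1=-\gamma. \tag{6}$$

Finally, let $V_i\ge0$ be i.i.d. with mean one and independent of $(T_i)$. The number of indices with $V_i/T_i>s$ is Poisson with mean $1/s$. Hence

$$\Big(\sup_i V_i/T_i\Big)^{-1}\ \text{is a standard exponential.} \tag{7}$$

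### A.2 A Moment Inequality

**Lemma A.2.** *Let $\beta>0$. Let $V,V_1,V_2,\dots$ be i.i.d., nonnegative and independent of $(T_i)$, with $\mathbb EV^{1+\beta}=1$. Then $M=\sup_iV_iT_1/T_i$ satisfies $\mathbb EM^\beta\le1$.*

*Proof.* For $s>0$, put $\psi(s)=s+\mathbb E(V-s)_+$. This function is Lipschitz, $\psi'(s)=P(V\le s)$ almost everywhere, and $\psi(s)/s\to1$ as $s\to\infty$.

Given $T_1=x$, the later arrivals form a Poisson process on $(x,\infty)$. The number of $i\ge2$ with $V_ix/T_i>s$ is therefore Poisson with mean

$$\mathbb E(Vx/s-x)_+=x\big(\psi(s)/s-1\big).$$

The event $M\le s$ requires this number to vanish and also $V_1\le s$. Integrating against the density $e^{-x}$ of $T_1$ gives

$$P(M\le s)=\frac{s\,P(V\le s)}{\psi(s)}.$$

Thus the derivative of $\log(\psi(s)/s)$ is $-P(M>s)/s$ almost everywhere, and

$$\log\frac{\psi(s)}s=\int_s^\infty P(M>u)\,\frac{du}u.$$

By Tonelli's theorem,

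$$\mathbb EM^\beta=\beta^2\int_0^\infty s^{\beta-1}\log\frac{\psi(s)}s\,ds. \tag{8}$$

For $s\ge1$, we have $\log(\psi/s)\le(\psi-s)/s\le\psi-s$. For $s<1$, we use $\log\psi\le\psi-1$. Together these give

$$\log\frac{\psi(s)}s\le\mathbb E(V-s)_++(s-1-\log s)\mathbf 1\{s<1\}.$$

Substituting into (8),

$$\mathbb EM^\beta\le\frac\beta{1+\beta}\,\mathbb EV^{1+\beta}+\beta^2\Big(\frac1{1+\beta}-\frac1\beta+\frac1{\beta^2}\Big)=\frac\beta{1+\beta}+\frac1{1+\beta}=1.\qquad∎$$

### A.3 Proofs of Theorems 4.1 and 4.2

Write $U=I(Y;Z)$ and $L=I(A;Z)$. For labels of positive probability, let

$$g(y,z)=\frac{P(Y=y\mid Z=z)}{P(Y=y)}.$$

Then $\int g(y,z)\,P_Z(dz)=1$ for every $y$, and $\mathbb E\log g(Y,Z)=U$.

*Proof of Theorem 4.1.* Fix $\beta>0$ and define

$$G(y,W)=\sup_i\ g(y,\tilde Z_i)^{\beta/(1+\beta)}\,(T_1/T_i)^\beta.$$

For each fixed $y$, Lemma A.2 with $V_i=g(y,\tilde Z_i)^{1/(1+\beta)}$ gives $\mathbb EG(y,W)\le1$. Bound the supremum below by its $K$-th term, whose logarithm is integrable. By (5) and (6),

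$$I(Y;W)\ \ge\ \frac\beta{1+\beta}\,\mathbb E\log g(Y,Z)-\beta\,\mathbb E\log\frac{T_K}{T_1}\ =\ \frac\beta{1+\beta}\,U-\beta L.$$

If $U>L>0$, choose $1+\beta=\sqrt{U/L}$. The right side becomes $(\sqrt U-\sqrt L)^2$. If $L=0$, let $\beta\to\infty$. If $U\le L$, inequality (2) is immediate. ∎

*Proof of Theorem 4.2.* Fix $0<\beta<1$ and define

$$G(y,W)=\frac1{\Gamma(1-\beta)}\Big(\sup_i\frac{g(y,\tilde Z_i)}{T_i}\Big)^\beta.$$

By (7), $\mathbb EG(y,W)=1$ for each $y$. Keeping the $K$-th term and using (5) and (6), we obtain

$$I(Y;W)\ge\beta(U-L+\gamma)-\log\Gamma(1-\beta).$$

This also holds for $\beta=0$. Take the supremum over $\beta$. ∎

### A.4 Proof of Proposition 4.1

Fix $0<\beta<1$. Let $S_1<S_2<\cdots$ be rate-one Poisson arrivals, and put

$$Q=\sum_jS_j^{-1/\beta},\qquad p_j=S_j^{-1/\beta}/Q.$$

Draw an index $J$ with probabilities $(p_j)$. These weights have the Poisson–Dirichlet law with parameters $(\beta,0)$, and the size-biased weight $p_J$ has law $\mathrm{Beta}(1-\beta,\beta)$ (Pitman and Yor, 1997). Hence

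$$-\mathbb E\log p_J=-\gamma-\Gamma'(1-\beta)/\Gamma(1-\beta).$$

This increases continuously from $0$ to $\infty$ on $(0,1)$. Choose $\beta$ so that it equals $d$.

Let $y_1,y_2,\dots$ be i.i.d. uniform on $\{1,\dots,n\}$ and independent of everything above. Define

$$A=(S_j,y_j)_{j\ge1},\qquad Y=y_J.$$

Then $Y$ is uniform, and $H(Y\mid A)=-\mathbb E\log\sum_{j:y_j=y_J}p_j$. The sum is at least $p_J$, and its mean given $(S_j)_j$ and $J$ is at most $p_J+1/n$. Jensen's inequality gives

$$-\mathbb E\log(p_J+1/n)\le H(Y\mid A)\le d.$$

By monotone convergence, $H(Y\mid A)\to d$.

Next we compute $\mathbb E\log Q$. The Laplace functional of the Poisson process gives $\mathbb Ee^{-uQ}=\exp(-\Gamma(1-\beta)u^\beta)$. So if $\xi$ is an independent standard exponential, then $\Gamma(1-\beta)(\xi/Q)^\beta$ is also a standard exponential. Taking expected logarithms,

$$\beta\,\mathbb E\log Q=\log\Gamma(1-\beta)+(1-\beta)\gamma.$$

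Now let $W$ be any representation independent of $A$, and put $g_w(y)=nP(Y=y\mid W=w)$. Given $W=w$, the variables $g_w(y_j)$ are i.i.d. with mean one and independent of $(S_j)$. Using (7) and $\log S_J=-\beta\log p_J-\beta\log Q$, we get

$$\begin{aligned}
I(Y;W)=\mathbb E\log g_W(y_J)&\le\mathbb E\log\sup_j\frac{g_W(y_j)}{S_j}+\mathbb E\log S_J\\
&=\gamma+\beta d-\beta\,\mathbb E\log Q\\
&=\beta(d+\gamma)-\log\Gamma(1-\beta)\ \le\ \Lambda(d).
\end{aligned}$$

Together with Theorem 4.2, this gives $\Lambda(H(Y\mid A))\le E_Y^*\le\Lambda(d)$. Let $n\to\infty$. ∎

### A.5 Proofs for Sections 4.3 and 4.4

*Proof of Corollary 4.1.* The Poisson rounding is an invariant representation, so $I(Y;W)\le E_Y^*$. Inequality (2) now gives the bound on $F$. For $L(Z)<\infty$, it also gives

$$\sqrt{U(Z)}-\lambda\sqrt{L(Z)}\le\sqrt{E_Y^*}-(\lambda-1)\sqrt{L(Z)}.$$

Invariant representations approach the value $\sqrt{E_Y^*}$, and the remaining claims follow. ∎

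*Proof of Theorem 4.3.* An invariant representation corresponds to a distribution of posteriors on $(Y,A)$ that average to the prior and all have marginal $P_A$. These distributions form a compact set on which $U$ is continuous. So an optimal invariant representation $W$ exists.

If $H(Y\mid W)=0$, use the constant schedule. Otherwise let $\xi$ be an independent uniform variable on $[0,1]$, and put $\tau_c=\min\{1,c/H(Y\mid W)\}$. Let $Z_c$ consist of $(W,\xi)$, together with $Y$ when $\xi<\tau_c$. This family is nested, and

$$L(Z_c)=\tau_cI(A;Y\mid W)\le c,$$

$$U(Z_c)=E_Y^*+\tau_cH(Y\mid W)=\min\{H(Y),E_Y^*+c\}.$$

By Corollary 4.1, $F(c)\le\min\{H(Y),2(E_Y^*+c)\}\le2U(Z_c)$.

For optimality of the constant, take any release schedule in Example 4.1. Since $Z_0$ is optimal, equality holds in (3) almost surely with $W=Z_0$. Thus $Z_0$ determines $Y$ on the event $A=0$, and so $Y$ is a function of $(A,Z_0)$. Consequently,

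$$U(Z_c)=E_Y^*+I(Y;Z_c\mid Z_0)\le E_Y^*+I(A;Z_c\mid Z_0)\le E_Y^*+c.$$

By (4) with $\rho=1$, there is a budget $c=(1+o(1))E_Y^*$ with $F(c)\ge(4-o(1))E_Y^*$. At this budget, $U(Z_c)/F(c)\le1/2+o(1)$. ∎

## Appendix B. Proofs for Regression (Section 5)

We write $\mathbb E[V;B]$ for $\mathbb E[V\mathbf 1_B]$.

### B.1 Proof of Lemma 5.1

Put $a=\mathbb E[A\mid Z]$ and $b=\mathbb E[|A|\mathbf 1\{Aa>0\}\mid Z]$, so that $b\ge|a|$. With an independent uniform $\xi$, define

$$B=\{Aa>0,\ \xi b\le|a|\}.$$

Then $\mathbb E[A\mathbf 1_B\mid Z]=a$ and $\mathbb E[|A|\mathbf 1_B\mid Z]=|a|$.

Let $W$ equal $Z$ outside $B$ and a new blank symbol on $B$. Since $\mathbb E[A\mathbf 1_{B^c}\mid Z]=0$ and $\mathbb E[A;B]=\mathbb Ea=0$, the representation $W$ is invariant. Thus $m=\mathbb E[Y\mid W]$ satisfies $\mathbb E\|m\|^2\le E_Y^*$.

For every bounded measurable $f$, the variable $f(Z)\mathbf 1_{B^c}$ is a function of $W$. Hence $\mathbb E[Y\mathbf 1_{B^c}\mid Z]=\mathbb E[m\mathbf 1_{B^c}\mid Z]$. Writing $R=(\|Y\|-t|A|)_+$, we obtain

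$$\|\mathbb E[Y\mid Z]\|\le t|a|+\mathbb E\big[\|m\|\mathbf 1_{B^c}+R\mathbf 1_B\mid Z\big].$$

By Jensen's inequality, the last term has second moment at most $E_Y^*+\mathbb ER^2$. Minkowski's inequality finishes the proof. ∎

### B.2 An Optimal Invariant Representation

**Lemma B.1.** *There is an invariant representation $W$ with $U(W)=E_Y^*$ such that $Y=m+sA$, where $m=\mathbb E[Y\mid W]$ and $s$ is a function of $W$.*

*Proof.* Take invariant representations $W_n$ with $U(W_n)\to E_Y^*$, and put $M_n=\mathbb E[Y\mid W_n]$. The variables $\|M_n\|^2\le\mathbb E[\|Y\|^2\mid W_n]$ are uniformly integrable. Along a subsequence, $(Y,A,M_n)$ converges in law to some $(Y,A,M)$. By uniform integrability, $\mathbb E\|M\|^2=E_Y^*$ and

$$\mathbb E[(Y-M)f(M)]=0,\qquad\mathbb E[Af(M)]=0$$

for all bounded continuous $f$. Generating $M$ from $(Y,A)$ therefore gives an optimal invariant representation.

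Let $\nu$ be any law of $x=(y,a)$ with $\int a\,d\nu=0$, and put $h=\int a_+\,d\nu$. Then

$$\nu=\nu|_{\{a=0\}}+\frac1h\iint_{a>0>a'}\big(|a'|\delta_x+a\,\delta_{x'}\big)\,\nu(dx)\,\nu(dx'), \tag{9}$$

where the second term is omitted if $h=0$. This writes $\nu$ as a mixture of laws on at most two points, each giving $a$ mean zero.

Apply (9) to the conditional law of $(Y,A)$ given $M$, and let $W$ consist of $M$ and the label of the mixture component. Then $W$ is invariant and at least as accurate as $M$, so it is optimal. Take $s=(y-y')/(a-a')$ on two-point components and $s=0$ on the others. ∎

Suppose that $W$ is invariant, that $Y=m+sA$ as above, and that $W$ is a function of $Z$. Then $\mathbb E[Y\mid Z]=m+s\,\mathbb E[A\mid Z]$. The two terms are orthogonal in $L^2$, because $\mathbb E[A\mid W]=0$. Hence

$$U(Z)=U(W)+\mathbb E\big[\|s\|^2\,\mathbb E[A\mid Z]^2\big]. \tag{10}$$

### B.3 Proof of Theorem 5.1

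**The schedule.** Take $W,m,s$ from Lemma B.1 and an independent uniform $\xi$. Order outcomes by decreasing $\|s\|$, breaking ties with $\xi$. For $0<c<\mathbb EA^2$, initial segments of this order give increasing events $B_c\in\sigma(W,\xi)$ and finite thresholds $t_c\ge0$ such that

$$\mathbb E[A^2;B_c]=c,\qquad\{\|s\|>t_c\}\subseteq B_c\subseteq\{\|s\|\ge t_c\}.$$

Let $B_0$ be empty, and let $B_c$ be the whole space for positive $c\ge\mathbb EA^2$. Define

$$Z_c=(W,\xi,A\mathbf 1_{B_c}).$$

Since $\mathbb E[A\mid Z_c]=A\mathbf 1_{B_c}$, this is a release schedule. It is optimal at $c=0$. It is also optimal for $c\ge\mathbb EA^2$, where it determines $Y$.

Fix $0<c<\mathbb EA^2$. Put $t=t_c$ and $D=\mathbb E[(\|s\|-t)_+^2A^2]$. On $B_c$ we have $\|s\|^2\ge t^2+(\|s\|-t)^2$, and outside $B_c$ we have $(\|s\|-t)_+=0$. So (10) gives

$$U(Z_c)\ge E_Y^*+t^2c+D.$$

Let $s'=(1-t/\|s\|)_+\,s$, with $s'=0$ if $s=0$. Then $\|s-s'\|\le t$, so $(\|Y\|-t|A|)_+\le\|m+s'A\|$. By orthogonality, $\mathbb E\|m+s'A\|^2=E_Y^*+D$. Lemma 5.1 and the inequality $(x+y)^2\le3x^2+\frac32y^2$ now yield

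$$F(c)\le\Big(t\sqrt c+\sqrt{2E_Y^*+D}\Big)^2\le3t^2c+3E_Y^*+\tfrac32D\le3\,U(Z_c).$$

**Optimality of the constant.** Fix $0<b<2$. Let $n$ be large, $\varepsilon=1/n$, and $q=1-\varepsilon(1+n^{-2}+n^{-4})$. Consider the following distribution.

| Input | Probability | $Y$ | $A$ |
|---|---|---|---|
| $x_1$ | $\varepsilon$ | $3$ | $1$ |
| $x_2$ | $\varepsilon/n^2$ | $n^2+bn$ | $n^2$ |
| $x_3$ | $\varepsilon/n^4$ | $-n^4$ | $-n^4$ |
| $x_4$ | $q$ | $-(3+b/n)\varepsilon/q$ | $-\varepsilon/q$ |

Both variables are centered, and every input contributes $\varepsilon$ to $\mathbb E|A|$. An invariant representation with two-point posteriors must therefore pool equal fractions of an input with $A>0$ and an input with $A<0$. Its distribution of posteriors is a mixture of those given by the two partitions

$$\{x_1,x_3\},\{x_2,x_4\}\qquad\text{and}\qquad\{x_2,x_3\},\{x_1,x_4\}.$$

A cell $C$ contributes $\mathbb E[Y;C]^2/P(C)$ to the accuracy. The first partition thus has accuracy $(4+o(1))\varepsilon$, and the second has $(b^2+o(1))\varepsilon$. For large $n$, only the first is optimal.

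Let $(Z_c)$ be any release schedule. Refining $Z_0$ by (9) preserves optimality, and it pairs every positive input of a posterior with every negative one. Hence almost every posterior of $Z_0$ is supported on $\{x_1,x_3\}$ or on $\{x_2,x_4\}$. On both pairs, the slope of $Y$ against $A$ tends to one. By (10),

$$U(Z_c)\le(4+o(1))\varepsilon+(1+o(1))c.$$

Compare this with a representation that has three cells.

- The first is $\{x_1\}$. It contributes $9\varepsilon$ to $U$ and $\varepsilon$ to $L$.
- The second contains $x_2$ and a fraction $1-1/n$ of $x_3$. It has probability $(1+o(1))\varepsilon/n^2$, with $\mathbb E[Y;C]=(b+1)\varepsilon/n$ and $\mathbb E[A;C]=\varepsilon/n$. It contributes $((b+1)^2+o(1))\varepsilon$ to $U$ and $(1+o(1))\varepsilon$ to $L$.
- The third contains the rest and contributes $O(\varepsilon^2)$ to both.

Take $c=(2+o(1))\varepsilon$ to be the leakage of this representation. Then

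$$\frac{U(Z_c)}{F(c)}\le\frac6{9+(b+1)^2}+o(1).$$

Letting $n\to\infty$ and then $b\uparrow2$ gives $1/3$. ∎

### B.4 Proof of Proposition 5.1

Let $n$ be large and $\varepsilon=1/n$. Give $x_1,x_2,x_3$ probability $\varepsilon$ each, with attributes $(n,0)$, $(-n,0)$ and $(n,1)$. Give $x_4$ probability $1-3\varepsilon$ and attribute $-\frac\varepsilon{1-3\varepsilon}(n,1)$. Let $Y=\mathbf 1\{X=x_3\}-\varepsilon$.

Consider a posterior under which $A$ has mean zero. The second coordinate forces $x_3$ and $x_4$ to appear in their prior proportion. The first coordinate then forces equal weights on $x_1$ and $x_2$. So the posterior is a mixture of the prior conditioned on $\{x_1,x_2\}$ and the prior conditioned on $\{x_3,x_4\}$.

The means of $Y$ on these two blocks are distinct and of order at most $\varepsilon$. By strict convexity, an optimal invariant representation identifies the block, and $E_Y^*=O(\varepsilon^2)$. Within each block, $Y$ is an affine function of the first coordinate of $A$, with slope at most $1/n$ in absolute value. Applying (10) to that coordinate, every release schedule satisfies

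$$U(Z_c)\le O(\varepsilon^2)+c/n^2.$$

On the other hand, $Z=\mathbf 1\{X\in\{x_2,x_3\}\}$ has $U(Z)\sim\varepsilon/2$ and $L(Z)\sim\varepsilon/2$. At the budget $c=L(Z)$, we therefore have $U(Z_c)/F(c)=O(1/n)$. ∎
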